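\documentclass[a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{On Bayes Type Estimators with a Fixed Loss Function\\ in Models with Two Rates of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
We consider Bayes type estimators for the loss $\|z-\theta\|^p$, with an arbitrary norm and $p\geq 1$, when one group of parameters is estimated faster than the other.
In regular models with a single rate, all these estimators are asymptotically equivalent to the M-estimator. We show that with two rates this depends on the geometry of the norm.
For regular norms, equivalence holds in every model if and only if the subspace of slow parameters is the range of a projection of norm one.
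When there is one fast parameter, we give a necessary and sufficient condition covering all norms.
When at least two parameters are slow, Euclidean norms are the only ones that work in all linear parametrizations.
For an ergodic diffusion process observed under the usual condition $nh_n^2\to0$, the rate for the diffusion parameter can drop from $\sqrt n$ to $nh_n$.
We show that this happens to posterior medians in the Cox-Ingersoll-Ross model.

\section{Introduction}

In regular models, the choice of a symmetric loss function has no first order effect on a Bayes estimator.
For independent observations this goes back to Bickel and Yahav \cite{bic-yah}, Chao \cite{cha} and Ibragimov and Has'minskii \cite{ibr-has}.
Yoshida \cite{yos} treated quasi-likelihoods and the quadratic loss, and Ogihara \cite{ogi} proved asymptotic equivalence of Bayes type estimators and M-estimators for a wide class of symmetric quasi-convex losses.
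More recently, Requadt, Li and Munk \cite{req} studied, at the rate $\sqrt n$, losses which are not rescaled with the sample size and need not be translation invariant.

Many models of stochastic processes have two rates. For an ergodic diffusion observed $n$ times with step $h_n$, the rate is $\sqrt n$ for the diffusion parameter and $\sqrt{nh_n}$ for the drift parameter.
In \cite{ogi} the two groups are estimated one after the other, and each loss is evaluated at the error multiplied by its own rate.
A Bayes estimator in the usual sense instead minimizes one fixed loss for the whole parameter. The vector of posterior medians is a familiar example.
It is natural to ask for which fixed losses the equivalence theorem of \cite{ogi} remains true.

In this paper, we study this question for powers of norms. Let the rates be $\sqrt N\gg\sqrt T$, and let $S$ be the subspace of slow parameters.
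The posterior lies in a layer of thickness $N^{-1/2}$ parallel to $S$. Its skewness along $S$ can push the Bayes type estimator out of the layer.
For regular norms we obtain a dichotomy. If there is a projection of norm one onto $S$, equivalence holds in every model, whatever the rates.
If there is none, then for almost all values of the second and third derivatives of the limit contrast, and for every smooth prior, the fast component is displaced by an amount of exact order $1/T$.
For one fast parameter we remove all regularity conditions on the norm. A ridge of the norm along $S$ then turns out to be the only other way to preserve equivalence.
We also prove, again without regularity conditions, that every non-Euclidean norm fails in some linear parametrizations as soon as $\dim S\geq2$.
For diffusions, the displacement dominates the statistical error exactly when $nh_n^2\to0$, which is the sampling condition of \cite{yos,ogi}.

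Two lines of earlier work are close to ours.
First, second order expansions of posteriors with a single rate are classical (Johnson \cite{joh}), and the second order term of a Bayes estimator is known to depend on the loss; see Yano \cite{yan} for a recent treatment. With a single rate this term is negligible.
Second, location theory has shown that, in dimension at least three, medians and centers of finite sets can always be found in the convex hull only for Euclidean norms. See Durier \cite{dur}, Mendoza and Pakhrou \cite{men-pak} and Pakhrou \cite{pak}.
That literature suggests the use of projections and of Kakutani's theorem \cite{kak}. However, it is free to choose the point configuration, whereas a posterior is Gaussian up to a vanishing cubic correction.
Our main step is to show that these corrections already detect the absence of a projection.

Section \ref{main-section} describes the setting and states the main results. Section \ref{diffusion-section} applies them to ergodic diffusion processes. All proofs are collected in Section \ref{proofs-section}.

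\section{Main results}\label{main-section}

Let $\Theta_k\subset\R^{d_k}$ $(k=1,2)$ be bounded convex open sets, $\Theta=\Theta_1\times\Theta_2$ and $d=d_1+d_2$.
Let $N=N_n$ and $T=T_n$ be positive numbers with $T\to\infty$ and $T/N\to0$ as $n\to\infty$.
We consider a random field $H_n$ on ${\rm clos}(\Theta)$, a point $\theta^\ast=(\theta_1^\ast,\theta_2^\ast)\in\Theta$ and a prior density $\pi$.
By a {\it model} we mean such a collection satisfying the following conditions.
\begin{description}
\item{[$A1$]} Up to a term free of $\theta$, $H_n(\theta)=NY_n^1(\theta_1)+TY_n^2(\theta_1,\theta_2)$, where $Y_n^1$ and $Y_n^2$ converge in probability in $C^3({\rm clos}(\Theta))$ to nonrandom functions $Y^1$ and $Y^2$.
\item{[$A2$]} The only maximum points of $Y^1$ and $Y^2(\theta_1^\ast,\cdot)$ are $\theta_1^\ast$ and $\theta_2^\ast$, respectively. The matrices $\Gamma^1=-\partial_{\theta_1}^2Y^1(\theta_1^\ast)$ and $\Gamma=-\partial_{\theta_2}^2Y^2(\theta^\ast)$ are positive definite.
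\item{[$A3$]} $\pi$ is bounded, and it is positive and of class $C^1$ near $\theta^\ast$.
\end{description}
We put
\[
\kappa=\partial_{\theta_2}^3Y^2(\theta^\ast),\qquad q(x)=\tfrac16\kappa[x^{\otimes3}]+\partial_{\theta_2}\log\pi(\theta^\ast)[x]\quad(x\in\R^{d_2}).
\]
Null sets of pairs $(\Gamma,\kappa)$ refer to Lebesgue measure on positive definite matrices and symmetric trilinear forms.

\begin{example}\label{gauss-ex}
Every pair $(\Gamma,\kappa)$ occurs with any rates. Let $m(\theta_2)=\Gamma^{1/2}(\theta_2-\frac16\Gamma^{-1}\kappa[\theta_2,\theta_2,\cdot])$, let $\theta^\ast=0$, and let $\Theta_1,\Theta_2$ be small balls around $0$.
Take for $H_n$ the log-likelihood of the observations $\theta_1+N^{-1/2}Z_1$ and $m(\theta_2)+T^{-1/2}Z_2$, where $(Z_1,Z_2)$ is standard normal.
\end{example}

Let $\|\cdot\|$ be a norm on $\R^d$, $p\geq1$ and $w(u)=\|u\|^p$. The symbol $|\cdot|$ is reserved for the standard Euclidean norm.
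The M-estimator $\hat\theta_n=(\hat\theta_n^1,\hat\theta_n^2)$ is a measurable maximizer of $H_n$. The Bayes type estimator $\tilde\theta_n=(\tilde\theta_n^1,\tilde\theta_n^2)$ is a measurable minimizer of
\[
\R^d\ni z\mapsto\int_\Theta w(z-\theta)\exp(H_n(\theta))\pi(\theta)d\theta .
\]
We call $w$ {\bf safe} if, in every model with the given $d_1$ and $d_2$,
\begin{equation}\label{equiv}
\big(\sqrt N(\tilde\theta_n^1-\hat\theta_n^1),\sqrt T(\tilde\theta_n^2-\hat\theta_n^2)\big)\to^p0 .
\end{equation}
The second component always tends to zero (Lemma \ref{slow-lemma}), so only the first is in question.

We identify $x\in\R^{d_2}$ with $(0,x)\in S=\{0\}\times\R^{d_2}$ and give $S$ its $d_2$-dimensional Lebesgue measure. Differentiability of $w$ at a point of $S$ always means differentiability as a function on $\R^d$.
We say that $S$ is {\bf 1-complemented} if there is a linear projection $\Pi$ of $\R^d$ onto $S$ with $\|\Pi u\|\leq\|u\|$ for all $u$.
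Let $\phi_\Gamma$ be the centered normal density with covariance $\Gamma^{-1}$, and define
\[
G_\Gamma(z)=\int_S\{w(x+z)-w(x)\}\phi_\Gamma(x)dx\quad(z\in\R^d),\qquad G=G_I,\qquad\omega(t)=\frac1t\max_{|z|\leq t}G(z).
\]
We will see that $\omega(0+)=0$ if and only if $w$ is differentiable at almost every point of $S$.

We begin with two conditions, each of which preserves the fast rate.
\begin{description}
\item{[$W1$]} $S$ is 1-complemented by a projection $\Pi$, and there is $C>0$ such that $G(z)\leq CG(z')$ whenever $z,z'\in\ker\Pi$ and $|z|=|z'|\leq1$.
\item{[$W2$]} There is $c>0$ such that $G(y,0)\geq c|y|$ for all $y\in\R^{d_1}$.
\end{description}
The second half of $[W1]$ is automatic if $d_1=1$, since $G$ is even.
Condition $[W1]$ holds for every norm given by an inner product, and for the $\ell^s$-norms $(1\leq s\leq\infty)$ in the coordinates $(\theta_1,\theta_2)$.
Indeed, $G(z)$ then depends only on $\|z\|$ for $z$ in the kernel of the natural projection, and (\ref{doubling}) below applies.
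Condition $[W2]$ says that $w$ has a ridge along $S$.

\begin{theorem}\label{safe-thm}
If $[W1]$ or $[W2]$ holds, then $w$ is safe.
\end{theorem}

The next theorem goes in the opposite direction.

\begin{theorem}\label{fail-thm}
Assume that $w$ is differentiable at almost every point of $S$ and that $S$ is not 1-complemented.
Then there is a null set $\mathcal N$, depending only on $w$, such that in every model with $(\Gamma,\kappa)\notin\mathcal N$,
\begin{equation}\label{lower}
P\Big[\omega\Big(\sqrt{T/N}+\sqrt T|\tilde\theta_n^1-\hat\theta_n^1|\Big)\geq c/\sqrt T\Big]\to1
\end{equation}
for some $c>0$. If moreover $\sqrt T\,\omega(\sqrt{T/N})\to0$, then
\[
\sqrt N|\tilde\theta_n^1-\hat\theta_n^1|\to^p\infty\quad\mbox{and}\quad H_n(\hat\theta_n)-H_n(\tilde\theta_n)\to^p\infty .
\]
\end{theorem}
In the last case, the Bayes type estimate is rejected by a likelihood ratio test based on the same data. The set $\mathcal N$ does not depend on the prior.

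We can identify the displacement under the following regularity condition.
\begin{description}
\item{[$W3$]} For every $\Gamma$ there is a positive definite $d\times d$ matrix $M_\Gamma$ such that $G_\Gamma(z)=\frac12M_\Gamma[z,z]+o(|z|^2)$ as $z\to0$.
\end{description}
It holds with $M_\Gamma=\int_S\partial^2w\,\phi_\Gamma dx$ if $p+d_2>2$ and the unit sphere is of class $C^2$ with positive curvature.
This follows by dominated convergence, because $|\partial^2w(u)|\leq C|u|^{p-2}$ and the ball $|x|\leq2|z|$ contributes $O(|z|^{p+d_2})$.
It also holds for the nonsmooth loss behind Theorem \ref{cir-thm} below.
Under $[W3]$ we have $\omega(t)\asymp t$ as $t\to0$, and the second half of $[W1]$ is automatic.

\begin{theorem}\label{exp-thm}
Assume $[W3]$. Then in every model
\[
\tilde\theta_n-\hat\theta_n=\frac\beta T+o_p\Big(\frac1T+\frac1{\sqrt N}\Big),\qquad\beta=(\beta_1,\beta_2)=M_\Gamma^{-1}\int_S\nabla w(x)q(x)\phi_\Gamma(x)dx .
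\]
\end{theorem}

\begin{corollary}\label{main-cor}
\begin{enumerate}
\item Let $d_1=1$. Then $w$ is safe if and only if $S$ is 1-complemented or $w$ is nondifferentiable on a subset of $S$ of positive measure. In particular, every $w$ is safe when $d=2$.
\item Assume $[W3]$. Then $w$ is safe if and only if $S$ is 1-complemented. If it is not, then in every model with $(\Gamma,\kappa)\notin\mathcal N$ we have $\beta_1\neq0$, and (\ref{equiv}) holds if and only if $N/T^2\to0$.
\end{enumerate}
\end{corollary}

For $d_1\geq2$ and a degenerate norm we do not have a complete criterion. The following example shows that a projection alone is not enough there.

\begin{example}\label{quartic-ex}
Let $d_1=2$, $d_2=1$ and $w(y_1,y_2,x)=(x^2+y_1^2)^2+(y_1^2+y_2^2)^2+\frac12xy_1^2y_2$.
This is the fourth power of a norm for which $S$ is 1-complemented. Nevertheless $\sqrt N|\tilde\theta_n^1-\hat\theta_n^1|\to^p\infty$ whenever $\kappa\neq0$ and $T^2/N\to0$.
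\end{example}

The coordinates in which a loss is chosen need not separate fast and slow parameters.
Estimating $A\theta$ under the loss $w$, where $A\in{\rm GL}(d)$, amounts to estimating $\theta$ under $w_A(u)=\|Au\|^p$.
Our last general result requires no regularity of the norm.

\begin{theorem}\label{euclid-thm}
Let $d_1\geq1$, $d_2\geq2$ and $p\geq1$.
\begin{enumerate}
\item $w_A$ is safe for every $A\in{\rm GL}(d)$ if and only if $\|\cdot\|$ is given by an inner product.
\item For any other norm there is a nonempty open set $O\subset{\rm GL}(d)$ with the following property. For almost every $A\in O$ and almost every $(\Gamma,\kappa)$, in every model with this pair and $T^2/N\to0$, the estimator for $w_A$ satisfies $P[\,|\tilde\theta_n^1-\hat\theta_n^1|\geq c/T\,]\to1$ for some $c>0$.
\end{enumerate}
\end{theorem}

\section{An application to ergodic diffusion processes}\label{diffusion-section}

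We use the stationary case of the setting in \cite{yos,ogi}. Let $X$ be a stationary solution, with marginal law $\nu$, of the multidimensional equation
\[
dX_t=a(X_t,\theta_2^\ast)dt+b(X_t,\theta_1^\ast)dW_t .
\]
It is observed at the times $t_i=ih_n$ $(0\leq i\leq n)$, where $nh_n^2\to0$ and $nh_n\geq n^{\eps_0}$ for some $\eps_0>0$ and all large $n$.
With $B=bb^\top$ and $\Delta_iX=X_{t_i}-X_{t_{i-1}}$, the quasi-log-likelihood is
\begin{equation}\label{ql}
H_n(\theta)=-\frac12\sum_{i=1}^n\Big\{h_n^{-1}B(X_{t_{i-1}},\theta_1)^{-1}[(\Delta_iX-h_na(X_{t_{i-1}},\theta_2))^{\otimes2}]+\log\det B(X_{t_{i-1}},\theta_1)\Big\}.
\end{equation}
Define
\begin{align*}
Y^1(\theta_1)&=-\frac12\int\big\{{\rm tr}(B(\xi,\theta_1)^{-1}B(\xi,\theta_1^\ast))+\log\det B(\xi,\theta_1)\big\}\nu(d\xi),\\
Y^2(\theta)&=\int B(\xi,\theta_1)^{-1}\big[a(\xi,\theta_2),a(\xi,\theta_2^\ast)-\tfrac12a(\xi,\theta_2)\big]\nu(d\xi).
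\end{align*}
\begin{description}
\item{[$D1$]} $\nu$ has moments of all orders and $B$ is uniformly elliptic. The functions $a$ and $b$ are Lipschitz in $\xi$ uniformly in $\theta$, and extend continuously to the closed parameter sets. For $i\leq4$ and $j\leq2$, the derivatives $\partial_{\theta_2}^ia$ and $\partial_\xi^j\partial_{\theta_1}^ib$ are continuous and of polynomial growth in $\xi$ uniformly in $\theta$.
\item{[$D2$]} The strong mixing coefficients of $X$ decay exponentially.
\item{[$D3$]} For some $\chi>0$ and all $\theta$, we have $Y^1(\theta_1)-Y^1(\theta_1^\ast)\leq-\chi|\theta_1-\theta_1^\ast|^2$ and $Y^2(\theta_1^\ast,\theta_2)-Y^2(\theta^\ast)\leq-\chi|\theta_2-\theta_2^\ast|^2$.
\end{description}
Under these conditions, Theorem 13 of Yoshida \cite{yos} gives
\begin{equation}\label{an}
\big(\sqrt n(\hat\theta_n^1-\theta_1^\ast),\sqrt{nh_n}(\hat\theta_n^2-\theta_2^\ast)\big)\to^d(\zeta_1,\zeta_2),
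\end{equation}
where the limit is centered normal with covariance ${\rm diag}((\Gamma^1)^{-1},\Gamma^{-1})$. With all functions evaluated at $\theta^\ast$, we have
\begin{equation}\label{gk}
\Gamma[x,x]=\int B^{-1}[(\partial_{\theta_2}a[x])^{\otimes2}]d\nu,\qquad
\kappa[x^{\otimes3}]=-3\int B^{-1}\big[\partial_{\theta_2}a[x],\partial_{\theta_2}^2a[x,x]\big]d\nu .
\end{equation}

\begin{theorem}\label{diffusion-thm}
Assume $[D1]$-$[D3]$ and $[A3]$. Then $[A1]$ and $[A2]$ hold with $N=n$ and $T=nh_n$.
\begin{enumerate}
\item If $w$ is safe, then (\ref{an}) holds with $\tilde\theta_n$ in place of $\hat\theta_n$.
\item Under $[W3]$, $\big(nh_n(\tilde\theta_n^1-\theta_1^\ast),\sqrt{nh_n}(\tilde\theta_n^2-\theta_2^\ast)\big)\to^d(\beta_1,\zeta_2)$.
\item For the losses $w_A$ and the pairs $(\Gamma,\kappa)$ in Theorem \ref{euclid-thm} 2., $\sqrt n|\tilde\theta_n^1-\theta_1^\ast|\to^p\infty$.
\end{enumerate}
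\end{theorem}
Every pair $(\Gamma,\kappa)$ arises from a diffusion. Take the drift $m(\theta_2)-\xi$, with $m$ as in Example \ref{gauss-ex}, and the unit diffusion matrix. Then add $d_1$ independent Ornstein-Uhlenbeck coordinates with unknown volatilities.

The loss of rate also occurs for a standard estimator in a standard model. Consider the stationary Cox-Ingersoll-Ross process
\[
dX_t=\gamma(\mu-X_t)dt+\sigma\sqrt{X_t}\,dW_t ,
\]
with $\theta_1=\log\sigma^2$, $\theta_2=(\log\gamma,\log\mu)$ and $H_n$ given by (\ref{ql}).
It can equally be described by its autocorrelation rate $\gamma$, its mean $\mu$ and its variance $V=\mu\sigma^2/(2\gamma)$.
Let $\tilde\gamma_n$, $\tilde\mu_n$ and $\tilde V_n$ be the medians of these three quantities under the quasi-posterior. The fitted process then has $\tilde\sigma_n^2=2\tilde\gamma_n\tilde V_n/\tilde\mu_n$.

\begin{theorem}\label{cir-thm}
Assume $[A3]$ and that the true values satisfy $k:=2\gamma\mu/\sigma^2>2$. Then $\hat\theta_n^1-\log\sigma^2=O_p(n^{-1/2})$, whereas
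\[
nh_n(\log\tilde\sigma_n^2-\log\sigma^2)\to^p-\frac{2(k-1)}{\gamma k(k+3)} .
\]
In particular, $\sqrt n(\tilde\sigma_n^2-\sigma^2)\to^p-\infty$.
\end{theorem}

\section{Proofs}\label{proofs-section}

We start with three lemmas on the loss and two on the posterior.
Let $g(u)=(g_1(u),g_2(u))\in\R^{d_1}\times\R^{d_2}$ be the subgradient of $w$ at $u$ of least Euclidean length. It is an odd Borel function of polynomial growth. Put
\[
D(x,z)=w(x+z)-w(x)-g(x)[z]\geq0,\qquad r=p+d_2 .
\]
Since $g$ is odd, $G_\Gamma(z)=\int_SD(x,z)\phi_\Gamma(x)dx$. We denote coordinate vectors by $e_i$.

\begin{lemma}\label{G-lemma}
\begin{enumerate}
\item $G_\Gamma$ is even, convex and positive outside $0$. It lies between two positive multiples of $G$, and
\begin{equation}\label{doubling}
sG(z)\leq G(sz)\leq s^rG(z),\qquad\omega(t)\leq\omega(st)\leq s^r\omega(t)\qquad(s\geq1).
\end{equation}
\item $\int_S|g(x+z)-g(x)|\phi_\Gamma(x)dx\leq C_\Gamma\,\omega(|z|)$ for all $z\neq0$.
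\item $\omega(0+)=0$ if and only if $w$ is differentiable at almost every point of $S$. If this fails and $d_1=1$, then $[W2]$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Evenness and convexity are inherited from $w$. Hence
\begin{equation}\label{second-diff}
2G_\Gamma(z)=\int_S\{w(x+z)+w(x-z)-2w(x)\}\phi_\Gamma(x)dx .
\end{equation}
The integrand is continuous and nonnegative, and it is positive at $x=0$ if $z\neq0$.
Homogeneity gives $G_{s^2I}(z)=s^{-p}G(sz)$ for $s>0$. For $s\geq1$ we have $\phi_{s^2I}\leq s^{d_2}\phi_I$, so $D\geq0$ yields $G(sz)\leq s^rG(z)$.
The lower bound is convexity, and the bounds for $\omega$ follow.
For large $s$, $\phi_\Gamma$ lies between positive multiples of $\phi_{s^2I}$ and $\phi_{s^{-2}I}$. This gives the comparison of $G_\Gamma$ with $G$.

2. By convexity, $(g(x+z)-g(x))[h]\leq D(x,z+h)-D(x,z)\leq D(x,z+h)$. Therefore
\[
|g(x+z)-g(x)|\leq|z|^{-1}\sum_{i,\pm}D(x,z\pm|z|e_i).
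\]
Integrate and use 1.

3. By (\ref{second-diff}), $G(te_i)/t$ decreases to $\frac12\int_S\{w'(x;e_i)+w'(x;-e_i)\}\phi_I(x)dx$ as $t\downarrow0$, where $w'$ is the one-sided directional derivative.
This limit is zero exactly when the $i$-th partial derivative exists almost everywhere on $S$, which is always the case for $e_i\in S$.
A convex function is differentiable wherever all its partial derivatives exist. Also, $\max_iG(te_i)\leq t\omega(t)\leq\max_iG(\sqrt d\,te_i)$ by convexity. Both assertions follow.
\end{proof}

Let $C_k(\Gamma)=\int_Sg_k(x)x^\top\phi_\Gamma(x)dx$ for $k=1,2$. The square matrix $C_2(\Gamma)$ is invertible.
To see this, take $v\in S\setminus\{0\}$ and write $x=x_0+sv$ with $\Gamma[v,x_0]=0$. Under $\phi_\Gamma$, the variable $s$ is centered normal and independent of $x_0$.
The function $s\mapsto g(x_0+sv)[v]$ is nondecreasing, and it is nonconstant because $w$ is coercive.
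Hence $v^\top C_2(\Gamma)\Gamma v=\Gamma[v,v]\int sg(x)[v]\phi_\Gamma(x)dx>0$.

We can therefore define
\[
L_\Gamma=C_1(\Gamma)C_2(\Gamma)^{-1},\qquad\lambda(\Gamma,\kappa)=\frac16\int_S(g_1-L_\Gamma g_2)(x)\,\kappa[x^{\otimes3}]\phi_\Gamma(x)dx .
\]
By construction,
\begin{equation}\label{orth}
\int_S(g_1-L_\Gamma g_2)(x)\,x^\top e^{-\Gamma[x,x]/2}dx=0\quad\mbox{for all }\Gamma .
\end{equation}

\begin{lemma}\label{rigid-lemma}
If $S$ is not 1-complemented, then $\mathcal N=\{(\Gamma,\kappa);\lambda(\Gamma,\kappa)=0\}$ is a null set.
\end{lemma}
\begin{proof}
The function $\lambda$ is real analytic on a connected open set. So if $\mathcal N$ is not null, then $\lambda\equiv0$.
Assume this, and differentiate (\ref{orth}) with respect to $\Gamma$ in a symmetric direction $E$. With $\dot L$ the derivative of $L_\Gamma$, we obtain
\[
\dot L\,C_2(\Gamma)=-\frac12\int_S(g_1-L_\Gamma g_2)(x)\,x^\top E[x,x]\phi_\Gamma(x)dx .
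\]
Each $x_jE[x,x]$ is a cubic form, so the right-hand side is zero. Thus $L_\Gamma$ is a constant matrix $L$.

Now differentiate (\ref{orth}) repeatedly at $\Gamma=I$. We find that the components of $g_1-Lg_2$ are orthogonal in $L^2(\phi_I)$ to every monomial of odd degree.
Being odd, they are also orthogonal to those of even degree. Polynomials are dense in $L^2(\phi_I)$, so $g_1=Lg_2$ almost everywhere on $S$.

For $z=(y,-L^\top y)$ this means $g(x)[z]=0$. Hence $w(x+z)\geq w(x)$ for almost every $x\in S$, and by continuity for all $x\in S$.
The projection onto $S$ along $\{(y,-L^\top y);y\in\R^{d_1}\}$ therefore has norm one, contrary to the assumption.
\end{proof}

\begin{lemma}\label{generic-lemma}
Let $d_2\geq2$. For almost every $A\in{\rm GL}(d)$, the function $\omega$ associated with $w_A$ satisfies $\omega(t)=O(t)$ as $t\to0$.
\end{lemma}
\begin{proof}
Let $U$ be the matrix formed by the last $d_2$ columns of $A$. For $1\leq j\leq d_2$, let
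\[
Q_j=\{\xi\in[-1,1]^{d_2};\xi_j=1\},\qquad\Phi_j(U)=\int_{Q_j}w(U\xi)d\xi .
\]
The functions $\Phi_j$ are finite and convex. By Alexandrov's theorem, they all have a second order Taylor expansion at almost every $U$. Fix such a $U$.
Since $\Phi_j$ grows at most like a $p$-th power,
\[
\delta_{ij}(\tau):=\Phi_j(U+\tau e_ie_j^\top)+\Phi_j(U-\tau e_ie_j^\top)-2\Phi_j(U)\leq C(\tau^2+\tau^{p+1})\qquad(\tau>0,\ 1\leq i\leq d).
\]
For $\xi\in Q_j$ and $\rho>0$ we have $U(\rho\xi)\pm te_i=\rho\,(U\pm(t/\rho)e_ie_j^\top)\xi$.
Apply (\ref{second-diff}) to $w_A$ and divide $\R^{d_2}$ into the cones over $\pm Q_j$. The function $G$ of $w_A$ then satisfies
\[
G(tA^{-1}e_i)\leq\sum_j\int_0^\infty\rho^{p+d_2-1}e^{-\rho^2/2}\delta_{ij}(t/\rho)d\rho\leq C'(t^2+t^{p+1}),
\]
where the integrals converge because $d_2\geq2$. The vectors $A^{-1}e_i$ form a basis, and $G$ is even and convex. Hence $G(z)=O(|z|^2)$ as $z\to0$.
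\end{proof}

We turn to the posterior. The assertions of Section \ref{main-section} concern convergence in probability, so by passing to subsequences we may assume almost sure convergence in $[A1]$ and fix a sample point.
From here on, $n$ is large, and $c,C$ are positive constants depending only on $w$, $\pi$, $Y^1$ and $Y^2$. Put
\[
\eps=T^{-1/2},\qquad\eta=\sqrt{T/N},\qquad u=(y,x)=\big(\sqrt N(\theta_1-\hat\theta_n^1),\sqrt T(\theta_2-\hat\theta_n^2)\big).
\]
Let $f_n$ be the probability density of $u$ when $\theta$ has density proportional to $e^{H_n}\pi1_\Theta$, and let $\varphi(u)=\phi_{\Gamma^1}(y)\phi_\Gamma(x)$.
We write $o_\ast(\delta_n)$ for a function bounded in absolute value by $o(\delta_n)e^{-c|u|^2}$, with $o(\delta_n)$ independent of $u$.

\begin{lemma}\label{post-lemma}
We have $f_n=\varphi+o_\ast(1)$. Moreover, for any sequence $\xi_n\to0$ in $S$,
\begin{equation}\label{odd}
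\tfrac12\{f_n(\xi_n+u)-f_n(\xi_n-u)\}=(\eps q(x)-\Gamma[\xi_n,x])\varphi(u)+o_\ast(\eps+|\xi_n|).
\end{equation}
\end{lemma}
\begin{proof}
Conditions $[A1]$ and $[A2]$ give first $\hat\theta_n^1\to\theta_1^\ast$ and then $\hat\theta_n^2\to\theta_2^\ast$. In particular, $\partial H_n(\hat\theta_n)=0$.
The functions $N^{-1}H_n(\cdot,\hat\theta_n^2)$ and $T^{-1}H_n(\hat\theta_n^1,\cdot)$ converge in $C^2$, up to additive constants, to functions with a unique and nondegenerate maximum.
They therefore fall below their maxima by at least $c|\theta_1-\hat\theta_n^1|^2$ and $c|\theta_2-\hat\theta_n^2|^2$, respectively. Since $|\partial_{\theta_1}\partial_{\theta_2}H_n|\leq CT$, we get
\begin{equation}\label{global}
H_n(\theta)-H_n(\hat\theta_n)\leq-c|y|^2-c|x|^2+C\eta|y||x|\leq-c|u|^2/2\qquad(\theta\in\Theta).
\end{equation}
Regard $H_n$ as a function of $u$. Its Hessian is bounded and tends locally uniformly to $-{\rm diag}(\Gamma^1,\Gamma)$.
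Hence $f_n\leq Ce^{-c|u|^2}$ and $f_n\to\varphi$ locally uniformly. After decreasing $c$, this is the first assertion.

Next, $\partial_x^3H_n=\eps\partial_{\theta_2}^3Y_n^2$, and all other third derivatives with respect to $u$ are $O(\eps\eta)$.
For a small $\delta>0$, the function $l_n=\log f_n$ is of class $C^1$ on $|u|\leq2\delta/\eps$. Taylor's formula and $[A3]$ show that
\[
\frac{l_n(u)-l_n(-u)}{2\eps}\to q(x),\qquad\partial_xl_n(u)\to-\Gamma x
\]
locally uniformly, and that both left-hand sides are bounded by $C(1+|u|)^3$ on this ball.
Thus $l_n(\xi_n+u)-l_n(\xi_n-u)=2(\eps q(x)-\Gamma[\xi_n,x])+o(\eps+|\xi_n|)$ locally uniformly, which gives (\ref{odd}) on compact sets.

It remains to note that the left-hand side of (\ref{odd}) is bounded everywhere by $C(\eps+|\xi_n|)(1+|u|)^3e^{-c|u|^2}$.
For $|u|\leq\delta/\eps$ this follows from $|e^s-e^t|\leq|s-t|\max(e^s,e^t)$. For the other $u$ it follows from $1\leq\eps|u|/\delta$.
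\end{proof}

Let $\tilde z=(\tilde z_1,\tilde z_2)=\sqrt T(\tilde\theta_n-\hat\theta_n)$ and $\tilde v=\tilde z_1/\eta=\sqrt N(\tilde\theta_n^1-\hat\theta_n^1)$. Then $\tilde z$ minimizes the convex function
\[
\psi_n(z)=\int w((\eta y,x)-z)f_n(u)du .
\]
We will use the following standard fact (see Hjort and Pollard \cite{hjo-pol}). If convex functions on a Euclidean space converge pointwise to a finite function with a unique minimizer, then their minimizers converge to that minimizer.

\begin{lemma}\label{slow-lemma}
For every $w$, we have $\tilde z\to0$.
\end{lemma}
\begin{proof}
By Lemma \ref{post-lemma}, $\psi_n(z)-\psi_n(0)\to G_\Gamma(z)$. By Lemma \ref{G-lemma}, the only minimizer of $G_\Gamma$ is $0$.
\end{proof}

\noindent
{\bf Proof of Theorem \ref{safe-thm}.}

Put $Jy=(y,0)-\Pi(y,0)$ under $[W1]$, and $Jy=(y,0)$ under $[W2]$. In both cases $Jy=(y,J_2y)$ for a matrix $J_2$. Let
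\[
s_n=\max_{|y|=1}G(\eta Jy),\qquad K_n(y)=G_\Gamma(\eta Jy)/s_n .
\]
Under $[W2]$ we have $s_n\asymp\eta$, since $G$ is Lipschitz near $0$. In both cases, the assumption and Lemma \ref{G-lemma} 1.\ show that $K_n$ is even and convex, and that
\begin{equation}\label{K}
c(|y|-1)\leq K_n(y)\leq C(1+|y|)^r .
\end{equation}

Write $\tilde z=\eta J\tilde v+\xi_n$. Then $\xi_n\in S$, and $\xi_n\to0$ by Lemma \ref{slow-lemma}.
The density $\bar f_n(y,x)=f_n(y,x+\eta J_2y+\xi_n)$ is again of the form $\varphi+o_\ast(1)$.
Since $\tilde v$ minimizes $v\mapsto\psi_n(\eta Jv+\xi_n)$, it minimizes the convex function
\[
F_n(v)=\frac1{s_n}\int\{w(x+\eta J(y-v))-w(x)\}\bar f_n(u)du .
\]
For fixed $v$, replacing $\bar f_n$ by $\varphi$ changes $F_n(v)$ by $o(1)$.
Indeed, under $[W1]$ the expression in braces is nonnegative, so Lemma \ref{G-lemma} 1.\ bounds the change by $o(1)\int K_n(y-v)e^{-c|y|^2}dy$.
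Under $[W2]$ the absolute value of that expression is at most $C\eta(1+|u|+|v|)^p$, and $s_n\asymp\eta$. Hence
\[
F_n(v)=\int K_n(y-v)\phi_{\Gamma^1}(y)dy+o(1).
\]

By (\ref{K}) and convexity, every subsequence has a further subsequence along which $K_n$ converges locally uniformly to some $K$. Along it, $F_n\to F=K*\phi_{\Gamma^1}$ pointwise.
The function $F$ is even, convex, coercive and real analytic. It is not constant on any segment, since it would then be constant on a line.
So $0$ is its only minimizer. Therefore $\tilde v\to0$, and (\ref{equiv}) follows with Lemma \ref{slow-lemma}.
\qed

\medskip
\noindent
{\bf Proof of Theorem \ref{fail-thm}.}

Let $\mathcal N$ be the set in Lemma \ref{rigid-lemma}, and put $t=\eta+|\tilde z_1|$.
Since $w$ is differentiable almost everywhere in $\R^d$, the function $\psi_n$ is differentiable. The equation $\nabla\psi_n(\tilde z)=0$ reads
\[
\int g\big(x+(\eta y-\tilde z_1,0)\big)f_n(y,x+\tilde z_2)du=0 .
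\]
We have $|\eta y-\tilde z_1|\leq t(1+|y|)$ and $f_n(y,x+\tilde z_2)\leq Ce^{-c|u|^2}$. Thus Lemma \ref{G-lemma} 2.\ and (\ref{doubling}) give
\[
\Big|\int g(x)f_n(y,x+\tilde z_2)du\Big|\leq C\omega(t).
\]
Since $g$ is odd, (\ref{odd}) with $\xi_n=\tilde z_2$ turns this into
\begin{equation}\label{foc}
\Big|\eps\int_Sg_kq\,\phi_\Gamma dx-C_k(\Gamma)\Gamma\tilde z_2\Big|\leq C\omega(t)+o(\eps+|\tilde z_2|)\qquad(k=1,2).
\end{equation}
The case $k=2$ yields $|\tilde z_2|\leq C(\eps+\omega(t))$.
Now multiply the vector in (\ref{foc}) for $k=2$ by $L_\Gamma$, and subtract it from the one for $k=1$.
The terms with $\tilde z_2$ cancel, and the linear part of $q$ disappears by (\ref{orth}). We are left with
\[
\eps|\lambda(\Gamma,\kappa)|\leq C\omega(t)+o(\eps),
\]
which proves (\ref{lower}).

Finally, $\omega(t)\leq(1+|\tilde v|)^r\omega(\eta)$ by (\ref{doubling}). If $\omega(\eta)=o(\eps)$, it follows that $|\tilde v|\to\infty$.
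Since $\tilde\theta_n\in\Theta$ for large $n$, the last assertion follows from (\ref{global}).
\qed

\medskip
\noindent
{\bf Proof of Theorem \ref{exp-thm}.}

By Lemma \ref{G-lemma} 3., $g=\nabla w$ almost everywhere on $S$. With a constant $c_n$ free of $z$,
\[
\psi_n(z)=c_n-\Big(\int g(x)f_n(u)du\Big)[z]+\int D\big(x,(\eta y,0)-z\big)f_n(u)du .
\]
By (\ref{odd}) with $\xi_n=0$, the first integral equals $\eps M_\Gamma\beta+o(\eps)$.

Put $\tau=\eps+\eta$ and take a subsequence along which $\eps/\tau\to\alpha\in[0,1]$.
Condition $[W3]$ and (\ref{doubling}) give $G(\tau z)\leq C\tau^2(1+|z|)^r$ for all $z$.
Since $D\geq0$, for $z=\tau v$ with fixed $v\in\R^d$ we may replace $f_n$ by $\varphi$ in the second integral at a cost of $o(\tau^2)$. By dominated convergence,
\begin{align*}
\frac{\psi_n(\tau v)-c_n}{\tau^2}&\to-\alpha M_\Gamma[\beta,v]+\frac12\int M_\Gamma\big[(((1-\alpha)y,0)-v)^{\otimes2}\big]\phi_{\Gamma^1}(y)dy\\
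&=\frac12M_\Gamma[(v-\alpha\beta)^{\otimes2}]+{\rm const}.
\end{align*}
Hence $\tilde z/\tau\to\alpha\beta$ along the subsequence. It follows that $\tilde z=\eps\beta+o(\eps+\eta)$ along the whole sequence. Divide by $\sqrt T$.
\qed

\medskip
\noindent
{\bf Proof of Corollary \ref{main-cor}.}

In both parts, sufficiency follows from Theorem \ref{safe-thm} and Lemma \ref{G-lemma} 3.
If the stated condition fails, then Theorem \ref{fail-thm} applies and $\omega(0+)=0$.
Choose $(\Gamma,\kappa)\notin\mathcal N$ in Example \ref{gauss-ex}, and let $N$ grow so fast that $\sqrt T\omega(\sqrt{T/N})\to0$. This shows that $w$ is not safe.
When $d=2$, the line $S$ is 1-complemented by the Hahn-Banach theorem.

For the last assertion, note that $\beta$ does not depend on the rates. To prove $\beta_1\neq0$ we may therefore enlarge $N$ so that $T^2/N\to0$.
Then (\ref{lower}) and $\omega(t)=O(t)$ give $|\tilde\theta_n^1-\hat\theta_n^1|\geq c/T$ with probability tending to one, so $\beta_1\neq0$ by Theorem \ref{exp-thm}.
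For the original rates, Theorem \ref{exp-thm} gives $\tilde v=(\sqrt N/T)(\beta_1+o_p(1))+o_p(1)$, and the criterion follows.
\qed

\medskip
\noindent
{\bf Proof of the assertions in Example \ref{quartic-ex}.}

Put $\rho_1=|u|$, $\rho_2=|y|$ and $\rho_3=(x^2+y_1^2)^{1/2}$. In the variables $(y_1,y_2,x)$, the Hessian of the first two terms of $w$ is at least $4R$, where $R={\rm diag}(\rho_1^2,\rho_2^2,\rho_3^2)$.
The $(i,j)$ entry of the Hessian of $\frac12xy_1^2y_2$ is at most $\rho_i\rho_j$ in absolute value, so this Hessian is at least $-3R$.
Thus $w$ is convex, and $12w(u)=\partial^2w(u)[u,u]>0$ for $u\neq0$. Hence $w^{1/4}$ is a norm, and the line $S$ is 1-complemented.

We have $\eta=o(\eps)$. Suppose that $\tilde v$ is bounded along a subsequence, and let $\langle\cdot\rangle$ denote integration against $f_n(y,x+\tilde z_2)$. The three components of $\nabla\psi_n(\tilde z)=0$ give
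\[
\langle x^3\rangle=O(\eta^2),\qquad\langle x^2(y_1-\tilde v_1)\rangle=O(\eta),\qquad\langle x(y_1-\tilde v_1)^2\rangle=O(\eta).
\]
By (\ref{odd}), the first relation yields $\tilde z_2=O(\eps)$, and then $\langle x^2y_1\rangle=o(\eps)$. The second now gives $\tilde v_1=o(\eps)$, and the third gives $\langle xy_1^2\rangle=o(\eps)$.
Applying (\ref{odd}) to $\langle xy_1^2\rangle$ and $\langle x^3\rangle$, we obtain
\[
\int x^j\big(q(x)-\Gamma\tilde z_2x/\eps\big)\phi_\Gamma(x)dx\to0\qquad(j=1,3).
\]
Hence $\kappa/\Gamma^3=\int(x^3-3x/\Gamma)q(x)\phi_\Gamma(x)dx=0$, a contradiction.
\qed

\medskip
\noindent
{\bf Proof of Theorem \ref{euclid-thm}.}

If $\|\cdot\|$ is given by an inner product, so is $\|A\cdot\|$. Then $w_A$ satisfies $[W1]$ and is safe.

For the converse we use the Blaschke-Kakutani theorem: if $2\leq s\leq d-1$ and every $s$-dimensional subspace of a real normed space of dimension $d$ is the range of a projection of norm one, then the norm is given by an inner product. See \cite{kak}, and \cite{iva} for this form.
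Let $O$ be the set of $A$ for which $AS$ is not the range of such a projection in $(\R^d,\|\cdot\|)$. For a non-Euclidean norm, $O$ is nonempty.
It is open: if $A_j\to A$ in ${\rm GL}(d)$, any limit point of projections of norm one onto $A_jS$ is a projection of norm one onto $AS$.

For $A\in O$, the subspace $S$ is not 1-complemented with respect to $\|A\cdot\|$.
For almost every such $A$, Lemma \ref{generic-lemma} gives $\omega(t)=O(t)$, so Theorem \ref{fail-thm} applies by Lemma \ref{G-lemma} 3.
For $(\Gamma,\kappa)\notin\mathcal N$ it yields $\eta+|\tilde z_1|\geq c\eps$ with probability tending to one. Since $\eta/\eps=T/\sqrt N\to0$, part 2.\ follows.
By Example \ref{gauss-ex}, these losses $w_A$ are not safe.
\qed

\medskip
\noindent
{\bf Proof of Theorem \ref{diffusion-thm}.}

Write $a_i=a(X_{t_{i-1}},\theta_2)$ and $B_i=B(X_{t_{i-1}},\theta_1)$. Expanding the square in (\ref{ql}) gives $H_n=nY_n^1+TY_n^2$, where
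\[
Y_n^1=-\frac1{2n}\sum_i\big\{h_n^{-1}B_i^{-1}[(\Delta_iX)^{\otimes2}]+\log\det B_i\big\},\qquad Y_n^2=\frac1T\sum_iB_i^{-1}\big[a_i,\Delta_iX-\tfrac12h_na_i\big].
\]
For continuous $f$ of polynomial growth, $n^{-1}\sum_if(X_{t_{i-1}})\to\int fd\nu$ in $L^1$. This follows from the ergodic theorem, stationarity and the $L^1$-continuity of $t\mapsto f(X_t)$.

Fix $s>d$. In $Y_n^1$, substitute $\Delta_iX=b(X_{t_{i-1}},\theta_1^\ast)\Delta_iW+O_{L^s}(h_n)$. In $Y_n^2$, substitute the stochastic differential equation.
Each $\theta$-derivative of order at most four then consists of an average of the above kind, a martingale term and a remainder.
By the Burkholder-Davis-Gundy inequality and $[D1]$, the last two have $L^s$-norm $O(T^{-1/2}+h_n^{1/2})$ uniformly in $\theta$. The averages have moments of all orders bounded uniformly in $n$ and $\theta$.
Sobolev's inequality on the bounded convex set $\Theta$ and dominated convergence now give
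\[
E\big[\|Y_n^k-Y^k\|_{C^3}^s\big]\leq C_s\sum_{j\leq4}\int_\Theta E\big[|\partial_\theta^j(Y_n^k-Y^k)|^s\big]d\theta\to0 .
\]
This is $[A1]$, and $[D3]$ implies $[A2]$. Since $T^2/N=nh_n^2\to0$, the three assertions follow by combining (\ref{an}) with (\ref{equiv}), Theorem \ref{exp-thm} and Theorem \ref{euclid-thm}, respectively.
\qed

\medskip
\noindent
{\bf Proof of Theorem \ref{cir-thm}.}

The process is not uniformly elliptic, so we check $[A1]$ directly. Below, $\gamma,\mu,\sigma$ are the true values.
The law $\nu$ is a gamma distribution with shape $k$ and mean $\mu$. Hence $\int\xi^{-1}d\nu=k/(\mu(k-1))$ and $\int\xi^{-2}d\nu<\infty$.
Given $X_{t_{i-1}}=\xi$, the first, second and fourth moments of $\Delta_iX$ are
\[
(1-e^{-\gamma h_n})(\mu-\xi),\qquad\sigma^2\xi h_n+O(h_n^2(1+\xi^2)),\qquad O(h_n^2(1+\xi^4)).
\]
Subtracting conditional means and estimating variances, we obtain
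\[
Q_n:=\frac1T\sum_i\frac{(\Delta_iX)^2}{X_{t_{i-1}}}=\sigma^2+O_p(h_n+n^{-1/2}),\qquad
\frac1T\sum_i\frac{\Delta_iX}{X_{t_{i-1}}^j}\to^p\int\frac{\gamma(\mu-\xi)}{\xi^j}d\nu\quad(j=0,1).
\]
Up to terms free of $\theta$, the fields $Y_n^1$ and $Y_n^2$ of the preceding proof are linear combinations of these statistics and of $n^{-1}\sum_iX_{t_{i-1}}^j$ $(j=-1,0,1)$, with coefficients smooth in $\theta$. This proves $[A1]$.
The limit $Y^1$ is $-\frac12(\sigma^2e^{-\theta_1}+\theta_1)$, and $Y^2(\theta_1^\ast,\theta_2)$ is $-\frac12\int(a(\xi,\theta_2)-a(\xi,\theta_2^\ast))^2/(\sigma^2\xi)\,d\nu$, up to constants. With the matrix $\Gamma$ computed below, this gives $[A2]$.
The likelihood equation for $\theta_1$ yields $\exp(\hat\theta_n^1)=Q_n+O_p(h_n)$, and the first assertion follows since $h_n=o(n^{-1/2})$.

Consider the linear forms $\ell_1=x_1$, $\ell_2=-x_2$ and $\ell_3=y-x_1+x_2$ on $\R^3$. Their values at $\theta$ are $\log\gamma$, $-\log\mu$ and $\log(2V)$, regarded as functions of the parameter, and their sum is $y$.
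Medians commute with strictly monotone maps. Hence the Bayes type estimator for $w=\sum_j|\ell_j|$ has $\tilde\theta_n^1=\log\tilde\sigma_n^2$.

Let $v_j=\Gamma^{-1}(\ell_j|_S)$ and $s_j^2=\ell_j[v_j]$, and let $Z$ be standard normal. Then $G_\Gamma(z)=\sum_j(E|s_jZ+\ell_j[z]|-E|s_jZ|)$. So $[W3]$ holds with $M_\Gamma=E|Z|\sum_js_j^{-1}\ell_j^{\otimes2}$, and
\[
\ell_j[\beta]=\frac{s_j}{E|Z|}\int_S{\rm sgn}(\ell_j[x])q(x)\phi_\Gamma(x)dx .
\]
Decompose $q$ into a Hermite polynomial of degree three with respect to $\phi_\Gamma$ and a linear form $l$. The conditional mean of $q$ given $\ell_j[x]=s_jZ$ is
\[
\frac{\kappa[v_j^{\otimes3}]}{6s_j^3}(Z^3-3Z)+\frac{l[v_j]}{s_j}Z .
\]
Since $E|Z|^3=2E|Z|$, we get $\ell_j[\beta]=l[v_j]-\kappa[v_j^{\otimes3}]/(6s_j^2)$. As $\sum_jv_j=0$,
\[
\beta_1=-\sum_{j=1}^3\frac{\kappa[v_j^{\otimes3}]}{6s_j^2}.
\]

Here $\partial_{\theta_2}a[x]=\gamma(\mu-\xi)x_1+\gamma\mu x_2$ and $\partial_{\theta_2}^2a[x,x]=\partial_{\theta_2}a[(x_1^2,2x_1x_2+x_2^2)]$. With $\rho=2/(\gamma k)$, formula (\ref{gk}) gives
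\[
\Gamma^{-1}=\rho\begin{pmatrix}k&-1\\-1&1\end{pmatrix},\qquad\kappa[x^{\otimes3}]=-3\Gamma\big[x,(x_1^2,2x_1x_2+x_2^2)\big].
\]
The required quantities are therefore
\[
\begin{array}{c|ccc}
j&v_j&s_j^2&\kappa[v_j^{\otimes3}]\\ \hline
1&\rho(k,-1)&\rho k&-3\rho^2k^2\\
2&\rho(1,-1)&\rho&-3\rho^2\\
3&\rho(-k-1,2)&\rho(k+3)&3\rho^2(k^2+6k+1)
\end{array}
\]
and we conclude that
\[
\beta_1=\frac\rho2\Big(k+1-\frac{k^2+6k+1}{k+3}\Big)=-\frac{2(k-1)}{\gamma k(k+3)} .
\]
Theorem \ref{exp-thm} and $T/\sqrt n\to0$ complete the proof.
\qed

\end{document}
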